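# The mass near zero of the GCV smoothing parameter estimate for ℓ₁ splines and the lasso

Claude

*Autonomous unpublished manuscript*

**Abstract**

For periodic smoothing splines on equally spaced data, Wahba and Wang found that the probability that generalized cross validation (GCV) interpolates falls exponentially with the sample size $n$. We show that for $\ell_1$ penalties, with Gaussian errors and GCV minimized over the whole solution path, the probability of near interpolation need not go to zero. We find the limit law near zero for equally spaced trend filtering of any order and for anisotropic total variation smoothing on a lattice, when the penalty of the signal is $o(n)$. Either the fit has a bounded number of residual degrees of freedom, or it is consistent. The first alternative has a positive limiting probability, which on the line equals $\sqrt{3/(2\pi)}\approx0.69$ for piecewise constant fits and exceeds $1/2$ up to piecewise cubic fits. For the lasso with $p$ independent standard Gaussian predictors, sparse coefficients, $p/n\to\infty$ and $\log p=o(n)$, GCV selects $n-O_P(\log p)$ variables, so it nearly interpolates with probability tending to 1. We also give a finite-sample bound valid for every polyhedral seminorm penalty.

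*Keywords:* GCV; Smoothing parameter; Trend filtering; Lasso; Poisson process

## 1. Introduction

Suppose that we observe

$$y_i=\mu_i+\varepsilon_i,\qquad i=1,\dots,n,\tag{1}$$

where $\varepsilon\sim N(0,\sigma^2I)$ and both $\mu$ and $\sigma$ are unknown. Let $\hat\mu_\lambda$ be the minimizer over $f\in\mathbb R^n$ of

$$\tfrac12\|y-f\|^2+\lambda J(f),\tag{2}$$

where $J$ is a piecewise linear seminorm. When $J$ is the $\ell_1$ norm of the $m$th differences, $\hat\mu_\lambda$ is the trend filter, a discrete $\ell_1$ version of the smoothing spline (Mammen and van de Geer, 1997; Tibshirani, 2014). Soft thresholding and anisotropic total variation smoothing of images have the same form. So has the lasso with an $n\times p$ design $X$ of rank $n$, for which $J(f)=\min\{\|b\|_1:Xb=f\}$.

The GCV estimate $\hat\lambda$ is the smallest minimizer over $\lambda>0$ of

$$V(\lambda)=\frac1n\|y-\hat\mu_\lambda\|^2\Big/\Big[\frac1nN(\lambda)\Big]^2,\tag{3}$$

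with $V=\infty$ when $N=0$. Here $n-N(\lambda)$ is the usual unbiased estimate of the degrees of freedom (Tibshirani and Taylor, 2012). For the trend filter it is $m$ plus the number of knots. For the lasso with a generic design it is the number of selected variables. The loss is $L(\lambda)=\|\hat\mu_\lambda-\mu\|^2/n$.

For quadratic penalties, Li (1986) proved that GCV is asymptotically optimal under a condition on the eigenvalues. Wahba and Wang (1995) studied its occasional gross failures. They described the law of $\hat\lambda$ as a mass point at zero and a concentrated part, with no moderately small values between them. For periodic splines with equal spacing they concluded that the mass point vanishes exponentially fast. In high-dimensional ridge regression, GCV remains valid down to $\lambda=0$ (Patil et al., 2021).

Less is known for (2). Jansen et al. (1997) introduced (3) for wavelet thresholding, and Jansen (2015) examined its efficiency and its behavior near zero in variable selection. Miolane and Montanari (2021) proved that it tunes the lasso optimally for Gaussian designs with $p$ proportional to $n$, provided that the search is confined to an interval bounded away from zero. Homrighausen and McDonald (2018) observed severe underregularization in simulations with $p>n$. They noted that the outcome depends on how fast the numerator and denominator of (3) vanish. The purpose of this paper is to find how much probability the global minimizer puts near zero.

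In Section 2 we give a lower bound, for every $J$, $\mu$ and $n$, on the probability that $V$ falls well below $\sigma^2$. In Section 3 we treat equally spaced trend filtering and lattice total variation, assuming $J(\mu)=o(n\sigma)$. The gap described by Wahba and Wang is present in the limit, but the mass near zero converges to a positive constant. Any diverging lower limit $k_n\le n/2$ on $N(\lambda)$ restores consistency. In Section 4 we show that the probability of near interpolation tends to 1 for the sparse lasso with a standard Gaussian design, when $p/n\to\infty$ and $\log p=o(n)$. Section 5 gives numerical values.

## 2. A lower bound for the probability

By scaling we take $\sigma=1$ in all lemmas and proofs. "With high probability" means with probability tending to 1. Constants $c,C$ do not depend on $n$ and may change from line to line.

Write $J(f)=\max_{u\in K}\langle f,u\rangle$, where $K\ne\{0\}$ is a symmetric polytope, and let $R=\max_{u\in K}\|u\|$. The residual $r_\lambda=y-\hat\mu_\lambda$ is the projection of $y$ on $\lambda K$. Thus $u_\lambda=r_\lambda/\lambda$ maximizes $\langle y,u\rangle-\lambda\|u\|^2/2$ over $K$, and $\langle\hat\mu_\lambda,u_\lambda\rangle=J(\hat\mu_\lambda)$.

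For a face $F$ of $K$, let $P_F$ be the projection on the linear space parallel to $F$, and let $o_F$ be the common value of $(I-P_F)u$ for $u\in F$. Let $C_F$ be the cone of those $f$ for which $F$ is the set of maximizers of $\langle f,\cdot\rangle$ on $K$. It is open in the range of $I-P_F$. For each $\lambda$ the sets $C_F+\lambda F$ partition $\mathbb R^n$, and

$$r_\lambda=P_Fy+\lambda o_F,\qquad N(\lambda)=\dim F\qquad\text{for }y\in C_F+\lambda F.\tag{4}$$

We take (4) as the general definition of $N$.

Comparing the optimization problems at two values of $\lambda$ shows that $\|u_\lambda\|$ and $J(\hat\mu_\lambda)$ are nonincreasing. Hence for $\lambda\ge\Lambda$ we have $\langle r_\Lambda,\hat\mu_\Lambda-\hat\mu_\lambda\rangle\ge0$, and so

$$\|r_\lambda\|^2\ge\|r_\Lambda\|^2+\|\hat\mu_\lambda-\hat\mu_\Lambda\|^2.\tag{5}$$

Let $v\in K$ and $h=\hat\mu_\lambda-\mu=\varepsilon-r_\lambda$. Then $\|h\|^2=\langle\varepsilon-\lambda v,h\rangle+\lambda\langle v-u_\lambda,h\rangle$ and $\langle v-u_\lambda,\hat\mu_\lambda\rangle\le0$. Therefore

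$$nL(\lambda)\le\|\varepsilon-\lambda v\|^2+2\lambda\{J(\mu)-\langle\mu,v\rangle\}.\tag{6}$$

Let $\Delta_\lambda=N(\lambda)-\langle\varepsilon,r_\lambda\rangle$, and write $P_\lambda$ for the projection in (4). The map $y\mapsto r_\lambda$ is Lipschitz. Stein's formula and its second order version (Bellec and Zhang, 2021, Theorem 2.1, polarized) give

$$E\Delta_\lambda=0,\qquad E\Delta_\lambda\Delta_{\lambda'}=E\langle r_\lambda,r_{\lambda'}\rangle+E\operatorname{tr}(P_\lambda P_{\lambda'}).\tag{7}$$

**Lemma 1.** *For $\lambda>0$ and $a>-1$,*

$$E\big[(1+a)^{N(\lambda)}\exp\{-a\langle\varepsilon,r_\lambda\rangle-a^2\|r_\lambda\|^2/2\}\big]=1.\tag{8}$$

*Consequently, for $0<\eta<1$ and $k\ge1$,*

$$P\big(N(\lambda)=k,\ \|r_\lambda\|^2\le4k,\ \langle\varepsilon,r_\lambda\rangle\le(1-\eta)k\big)\le e^{-\eta^2k/10}.\tag{9}$$

**Proof.** We use the decomposition that underlies Steiner's formula. The map $y\mapsto y+ar_\lambda$ takes $C_F+\lambda F$ affinely onto $C_F+(1+a)\lambda F$, with Jacobian $(1+a)^{\dim F}$. It is therefore a bijection of $\mathbb R^n$. Substituting it in the integral of the $N(\mu,I)$ density gives (8). For $a>0$, the variable in (8) is at least $\exp\{k(a\eta-5a^2/2)\}$ on the event in (9). Take $a=\eta/5$. □

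For $1\le k\le\dim K$, let $\hat\lambda_k$ be the smallest minimizer of $V$ over $\{\lambda:N(\lambda)\ge k\}$. Thus $\hat\lambda=\hat\lambda_1$.

**Lemma 2.** *Almost surely $\hat\lambda_k$ exists, and at $\lambda=\hat\lambda_k$ the point $u_\lambda$ lies on the relative boundary $\partial F$ of the face in (4).*

**Proof.** Almost surely $y$ lies in the open cone of a vertex, so $N=0$ for small $\lambda$. For large $\lambda$ we have $F=K$ and $V$ is constant. Since $r_\lambda$ is continuous and $N$ is upper semicontinuous, the smallest minimizer exists. If $u_\lambda$ were in the relative interior of $F$, then (4) would hold with the same face at slightly smaller $\lambda$, because $C_F$ is relatively open. There $V$ would be no larger, a contradiction. □

The bound depends on how much roughness the noise adds to the signal. We measure this by

$$\theta_n=\frac{EJ(y)-J(\mu)}{\sigma R\sqrt n}\in[0,1].$$

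Since $\|r_\lambda\|^2\le nV(\lambda)$, the event $V(\hat\lambda)\le x^2\sigma^2$ implies $L(\hat\lambda)^{1/2}\ge\|\varepsilon\|/\sqrt n-x\sigma$. For $x<1$, GCV is therefore inconsistent on this event.

**Theorem 1.** *(a) For every $J$, $\mu$, $n$ and $x>0$,*

$$P\big(V(\hat\lambda)\le x^2\sigma^2\big)\ge1-\exp\{-x\theta_n+x^2/(2n)\}.$$

*(b) For every $\delta>0$ there is an $x<1$ such that, along any sequence of problems with $n\to\infty$ and $\theta_n\to1$,*

$$\liminf P\big(V(\hat\lambda)\le x^2\sigma^2\big)\ge1-\delta.$$

*Along such a sequence, $L(\sigma\sqrt n/R)/\sigma^2\to0$ in probability.*

**Proof.** Let $W=\{J(y)-J(\mu)\}/(R\sqrt n)$. It has mean $\theta_n$ and is $n^{-1/2}$-Lipschitz in $\varepsilon$. If $v$ is a vertex and $y\in C_v$, then $\langle\varepsilon,v\rangle\ge R\sqrt n\,W$.

(a) Put $\lambda=x/(R\sqrt n)$. If $N(\lambda)\ge1$, then $V(\lambda)\le x^2$. By translation and Gaussian concentration,

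$$P(N(\lambda)=0)=\sum_vE\big[1\{y\in C_v\}e^{-\lambda\langle\varepsilon,v\rangle-\lambda^2\|v\|^2/2}\big]\le Ee^{-xW}\le e^{-x\theta_n+x^2/(2n)}.$$

(b) Fix $t>0$, put $\lambda=t/(R\sqrt n)$ and write $N_t=N(\lambda)$. Then $\|r_\lambda\|\le t/\sqrt n$ and $V(\lambda)\le t^2/N_t^2$. The maximizing property of $u_\lambda$ gives $\langle y,u_\lambda\rangle\ge J(y)-\lambda R^2/2$, so

$$tW-t^2/(2n)\le\langle\varepsilon,r_\lambda\rangle\le t\|\varepsilon\|/\sqrt n.$$

Thus $\langle\varepsilon,r_\lambda\rangle\to t$ in $L^2$. For $-1<a<0$, the exponential in (8) is dominated by $\exp(t\|\varepsilon\|/\sqrt n)$, which is bounded in $L^2$. Hence $E(1+a)^{N_t}\to e^{at}$, and $N_t$ is asymptotically Poisson with mean $t$.

For $j=1,\dots,M$ let $Z_j=(N_{4^j}-4^j)/2^j$, and let $\bar Z$ be their average. The trace of a product of two projections is at most the smaller rank. So (7) gives $\limsup EZ_iZ_j\le2^{-|i-j|}$, and hence $\limsup E\bar Z^2\le3/M$. A Poisson law with integer mean $t$ has no atom larger than $(2\pi t)^{-1/2}$. So $\limsup P(|Z_j|\le\eta)\le\eta+2^{-j}$ for every $\eta>0$.

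Let $A$ be the event that all $Z_j\le0$. On $A$ we have $|\bar Z|=M^{-1}\sum|Z_j|$. Therefore

$$\sqrt{3/M}\ge\limsup E|\bar Z|\ge\eta\{\limsup P(A)-\eta-1/M\}.$$

With $\eta=M^{-1/4}$ this gives $\limsup P(A)\le4M^{-1/4}$. Off $A$ we have $V(\hat\lambda)^{1/2}\le4^M/(4^M+1)$. Taking $M$ large proves the first assertion.

For the second, let $\lambda=\sqrt n/R$ and let $v$ be the vertex with $y\in C_v$. Then $nW\le\lambda\langle\varepsilon,v\rangle\le\sqrt n\|\varepsilon\|$ and $\|\lambda v\|^2\le n$. Hence $\|\varepsilon-\lambda v\|^2=o_P(n)$, and

$$\lambda\{J(\mu)-\langle\mu,v\rangle\}=\lambda\langle\varepsilon,v\rangle-nW=o_P(n).$$

Now apply (6). □

As an example, take the lasso with $\mu=X\beta$ and a fixed design of rank $n$, whose $n$ singular values lie in $[s_-,s_+]$. Here $K=\{u:\|X^Tu\|_\infty\le1\}$, so $R\le\sqrt p/s_-$. Central $n$-dimensional sections of $[-1,1]^p$ have volume at least $2^n$ (Vaaler, 1979), so $\operatorname{vol}K\ge(2/s_+)^n$. Urysohn's inequality then gives $EJ(\varepsilon)\ge c\sigma n/s_+$, with $c$ absolute. If $\|\beta\|_1\le c\sigma n/(4s_+)$, it follows that

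$$\theta_n\ge(c/2)\sqrt{n/p}\;s_-/s_+.$$

For such signals, GCV is thus inconsistent for every sequence of designs with $p/n$ and $s_+/s_-$ bounded.

## 3. The probability α for ℓ₁ splines

Let $J(f)=\|Df\|_1$, where $D$ has rows $D_1,\dots,D_q$. Then $K=D^T[-1,1]^q$. We treat two cases.

*Case 1:* $D$ is the matrix of $m$th differences, with $m\ge0$ fixed, and we put $d=1$. The value $m=0$ gives soft thresholding.

*Case 2:* The observations lie on a cubic lattice $\{1,\dots,\ell\}^d$, with $d$ fixed, and $D$ takes the differences along all its edges.

In both cases $q\sim dn$, the rows have a common squared norm $g$, and $\|u\|_\infty\le C$ on $K$. Put $c_{ij}=\langle D_i,D_j\rangle/g$ and $w=q\sqrt{2g/\pi}$. For a row $i$ away from the boundary, define

$$\rho=\Big(d\Big/\sum_jc_{ij}\arcsin c_{ij}\Big)^{1/2},\qquad H=\sum_j|c_{ij}|.\tag{10}$$

In Case 1 we have $\rho^2\le2/\pi$. In Case 2 an edge meets $4d-2$ others, each with $|c_{ij}|=1/2$, so $\rho^2=3d/\{\pi(d+1)\}$. Thus $\rho<1$.

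Let $\{\xi_l\}$ be a Poisson process of rate $1/2$ on the real line. Attach independent marks $b_l$, distributed as

$$\sum_{j\ne i}c_{ij}\operatorname{sign}(D\varepsilon)_j\quad\text{given }(D\varepsilon)_i=0.$$

The marks take finitely many values. Define

$$\mathcal N(t)=\#\{l:|\xi_l-tb_l|\le t\},\qquad U=\inf_{t>0}\frac t{\mathcal N(t)},\qquad\alpha=P(U<\rho).\tag{11}$$

Each $\mathcal N(t)$ is Poisson with mean $t$. The process need not be monotone, because a point with $|b_l|>1$ is counted for only a bounded set of times.

**Lemma 3.** *The variable $U$ has no atom in $(0,1)$. On $\{U<1\}$ the infimum is almost surely attained at a unique point $t^*$. For $0<x<1$,*

$$x\le P(U<x)<1,$$

*with equality on the left in Case 1 when $m\le1$.*

**Proof.** Each point is counted on a closed interval of times, possibly empty or unbounded. Its endpoints are multiples of $|\xi_l|$ determined by $b_l$ and the sign of $\xi_l$. Only points with $|\xi_l|\le HT$ are counted by time $T$.

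The strong law, applied to each mark, gives $\mathcal N(t)/t\to1$. So if $U<1$, the infimum is attained, and it equals a left endpoint divided by an integer. Almost surely no left endpoint is a rational multiple of a given positive number or of another left endpoint. This proves the first two assertions.

Choose $T$ so that, with positive probability, $\mathcal N(t)\le t/x$ for all $t\ge T$. This event survives the deletion of the points with $|\xi_l|\le HT$. Those points are independent of the others and are absent with positive probability. Hence $P(U\ge x)>0$.

For a unit rate Poisson process $\Pi$, the variable $\inf_t t/\Pi(t)$ is uniform on $(0,1)$. This is the Poisson form of the theorem of Daniels (1945); see Pyke (1959). When $m\le1$ all $|b_l|\le1$, so $\mathcal N$ is such a process and equality holds.

In general we compare $\mathcal N$ with $\Pi$ by an interpolation like that in Slepian's inequality. Fix $M$. Classifying the points by the times at which they are counted, we can write

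$$(\mathcal N(kx))_{k\le M}=\sum_AX_A1_A.$$

Here $A$ runs over the nonempty subsets of $\{1,\dots,M\}$, and the $X_A$ are independent Poisson variables whose means satisfy $\sum_{A\ni k}\nu_A=kx$. The process $\Pi$ has the same form, with means $\nu^*_A=x$ for the sets $A=\{k,\dots,M\}$ and zero for the others.

Let $Y$ be the vector formed with means $(1-a)\nu+a\nu^*$. Let $\psi(a)=P(Y_k<k\text{ for all }k)$ and $\mathcal T=\{k:Y_k=k-1\}$. Differentiating the Poisson probabilities gives

$$\psi'(a)=E\Big[1\{Y_k<k\text{ for all }k\}\sum_{A\cap\mathcal T\ne\emptyset}(\nu_A-\nu_A^*)\Big].$$

For nonempty $\mathcal T$, the $\nu_A^*$ in this sum add to $x\max\mathcal T$, and the $\nu_A$ add to at least as much. So $\psi(0)\le\psi(1)$. Letting $M\to\infty$, we get

$$P(U\le x)\ge P(\Pi(kx)\ge k\text{ for some }k\ge1)=x.\qquad\square$$

**Theorem 2.** *In Case 1 or Case 2, suppose that $\|D\mu\|_1=o(n\sigma)$. Let $E_n=\{\hat\lambda\le\sigma\}$.*

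*(a) $P(E_n)\to\alpha$, where $\rho\le\alpha<1$. In Case 1 with $m\le1$, $\alpha=\rho$.*

*(b) Given $E_n$, the pair $(w\hat\lambda/\sigma,N(\hat\lambda))$ converges in distribution to $(t^*,\mathcal N(t^*))$ given $U<\rho$, and $L(\hat\lambda)/\sigma^2\to1$ in probability.*

*(c) Given the complement of $E_n$, we have $\hat\lambda/\sigma\to\infty$, $N(\hat\lambda)/n\to1$ and $L(\hat\lambda)/\sigma^2\to0$ in probability.*

*(d) If $k_n\to\infty$ and $k_n\le n/2$, then $L(\hat\lambda_{k_n})/\sigma^2\to0$ in probability.*

Except when $m=0$, the condition on $\mu$ holds whenever $\sigma$ is fixed and $\mu$ consists of equally spaced values of a continuous function on $[0,1]^d$.

**Proof.** Let $\tilde\lambda=\hat\lambda_{k_n}$, where for now $1\le k_n\le n/2$ is arbitrary. We examine three ranges of $\lambda$.

*Large values.* Fix a small $\delta>0$. Divide all but $o(n)$ of the sites into congruent intervals or cubes of a fixed size. The rows supported in one block span a subspace of that block's coordinates, of codimension $m$ in Case 1 and 1 in Case 2. Write the projection of the block's errors on this subspace as $\sum a_iD_i$, with coefficients that are fixed linear functions of those errors. Keep it if $\max|a_i|\le\Lambda$, and otherwise replace it by zero.

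The sum over the blocks is $\Lambda v$ for some $v\in K$. By the law of large numbers, $\|\varepsilon-\Lambda v\|^2/n$ converges in probability to a constant. That constant is below $\delta^2$ if first the block size and then $\Lambda$ are large. By (6), for every sufficiently large fixed $\Lambda$,

$$\|r_\Lambda-\varepsilon\|=\|\hat\mu_\Lambda-\mu\|\le\delta\sqrt n$$

with high probability. By (7), $\Delta_\Lambda=O_P(\sqrt n)$. So with high probability $N(\Lambda)\ge(1-2\delta)n$, and $\|r_\Lambda\|/\sqrt n$ is within $2\delta$ of 1. Since $\delta$ is arbitrary,

$$V(\tilde\lambda)\le1+o_P(1).\tag{12}$$

Now use (5), (12) and $\|r_\lambda\|^2=V(\lambda)N(\lambda)^2/n\le nV(\lambda)$. With high probability, $\tilde\lambda>\Lambda$ implies

$$V(\tilde\lambda)^{1/2}\ge1-2\delta,\qquad N(\tilde\lambda)\ge(1-3\delta)n,\qquad L(\tilde\lambda)^{1/2}\le\delta+2\sqrt\delta.\tag{13}$$

*Extremely small values.* Let $\lambda=t/w$, with $t\le T$ and $T$ fixed. Put

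$$z=Dy,\qquad\xi_i^n=wz_i/g,\qquad b_i^n=\sum_{j\ne i}c_{ij}\operatorname{sign}z_j.$$

There is a sequence $\delta_n\to0$ such that all but $o(n)$ rows $i$ are away from the boundary and have $|(D\mu)_j|\le\delta_n$ whenever $c_{ij}\ne0$. Uniformly over these rows and over bounded values of $\xi_i^n$, the density of $\xi_i^n$ is $(1+o(1))/(2q)$, and the conditional law of $b_i^n$ tends to the mark law. For all rows the density is $O(1/n)$. For $i\ne j$ the joint density of $(\xi_i^n,\xi_j^n)$ is $O(1/n^2)$, since $|c_{ij}|$ is bounded away from 1. The pairs $(\xi_i^n,b_i^n)$ have a dependency graph of bounded degree.

Consider the number of these pairs in a finite union of bounded intervals with specified marks. Its mean converges to that for $\{(\xi_l,b_l)\}$. By the Chen–Stein bound (Arratia et al., 1989), its law is within $O(1/n)$ of a Poisson law. By Kallenberg's criterion, convergence of these means and void probabilities implies that the marked point process converges to $\{(\xi_l,b_l)\}$.

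The optimality conditions give $u_\lambda=D^Ts$, where $\|s\|_\infty\le1$ and $s_i$ is the sign of $(D\hat\mu_\lambda)_i$ when the latter is not zero. Thus

$$(w/g)(D\hat\mu_\lambda)_i=\xi_i^n-t\sum_jc_{ij}s_j.$$

Call row $i$ critical if $|\xi_i^n|\le HT$. For every other row, $(D\hat\mu_\lambda)_i\ne0$ and $s_i=\operatorname{sign}z_i$. There are $O_P(1)$ critical rows, and with high probability their supports are disjoint. In that event, for a critical row, $(D\hat\mu_\lambda)_i=0$ exactly when $|\xi_i^n-tb_i^n|\le t$. Now $N$ is the rank of the rows with $(D\hat\mu_\lambda)_i=0$. Hence, simultaneously for $t\le T$,

$$N(t/w)=\#\{i:|\xi_i^n-tb_i^n|\le t\}.\tag{14}$$

Moreover $\|u_\lambda-u_0\|=O_P(1)$ uniformly in $t\le T$, where $u_0=D^T\operatorname{sign}z$. The variable $\|u_0\|^2=g\sum c_{ij}\operatorname{sign}z_i\operatorname{sign}z_j$ has variance $O(n)$. The signs of two centered normals with correlation $c$ have covariance $(2/\pi)\arcsin c$. So its mean is $(1+o(1))w^2/(n\rho^2)$. Uniformly in $t\le T$, therefore,

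$$V(t/w)^{1/2}=(1+o_P(1))\,\frac t{\rho N(t/w)}.\tag{15}$$

Let $\lambda^T$ be the smallest minimizer of $V$ on $(0,T/w]$, taken to be $T/w$ if $V$ is infinite throughout. Let $U_T=\inf_{t\le T}t/\mathcal N(t)$. In the limit process, almost surely, the endpoints of the counting intervals are distinct and different from $T$, and a finite minimum is attained only once. By the continuous mapping theorem, $\rho V(\lambda^T)^{1/2}$, $w\lambda^T$ and $N(\lambda^T)$ converge jointly to $U_T$, its location, and the value of $\mathcal N$ there.

*Moderately small values.* Fix $\Lambda$ as in the first part. With high probability, $\|u_\lambda\|\ge\|u_\Lambda\|\ge\sqrt n/(2\Lambda)$ for all $\lambda\le\Lambda$. The vector $v=\sqrt n\,u_\lambda/\|u_\lambda\|$ then has entries bounded by a constant $B$, and

$$2\langle\varepsilon,v\rangle=\|\varepsilon\|^2+n-\|\varepsilon-v\|^2\le\|\varepsilon\|^2+n-\sum_i(|\varepsilon_i|-B)_+^2.$$

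So there is an $\eta\in(0,1/3)$ such that, with high probability, $\langle\varepsilon,r_\lambda\rangle\le(1-3\eta)\sqrt n\|r_\lambda\|$ for all $\lambda\le\Lambda$. Combine this with (12). With high probability, if $\lambda=\tilde\lambda\le\Lambda$ and $k=N(\lambda)$, then

$$\lambda\le3\Lambda k/n,\qquad\|r_\lambda\|\le\tfrac32\sqrt k,\qquad\|\varepsilon\|\le2\sqrt n,\qquad\langle\varepsilon,r_\lambda\rangle\le(1-2\eta)k.\tag{16}$$

Lemma 1 shows that (16) is unlikely at a fixed $\lambda$. To pass to the random $\tilde\lambda$, we need to know that the faces are not too thin.

A face $F$ of dimension $k$ is a translate of a sum of segments $[-D_i,D_i]$. Choose $k$ independent rows among these, and let $a$ be a coefficient vector supported on them. In Case 2 the rows form a forest. Each $a_i$ is, up to sign, the sum of $D^Ta$ over the at most $k$ vertices on one side of edge $i$ in its tree. So $\|a\|\le k\|D^Ta\|$. The same inequality holds for the first difference of a sequence with at most $k$ nonzero terms. Differencing at most doubles the number of such terms, so in Case 1 we have $\|a\|\le(2^mk)^m\|D^Ta\|$.

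Thus $F$ contains a $k$-dimensional ball, with center $u_F$ say, of radius $\kappa_k\ge ck^{-C}$. Also, the range of $P_F$ involves at most $Ck$ coordinates, so $\|P_Fu\|\le C\sqrt k$ for $u\in K$.

Let $\pi_k$ be the probability that $N(\tilde\lambda)=k$, $\tilde\lambda\ge1/n$, and (16) holds at $\tilde\lambda$. By Lemma 2, on this event $y=f+\lambda u$, with $f\in C_F$ and $u\in\partial F$ for some face of dimension $k$. Let $\mathsf n(u)$ be the outer unit normal to $\partial F$ within $F$. The map $(f,\lambda,u)\mapsto y$ has Jacobian $\lambda^{k-1}|\langle u,\mathsf n(u)\rangle|\le C\sqrt k\,\lambda^{k-1}$. With $\varphi$ the standard normal density on $\mathbb R^n$, this gives

$$\pi_k\le C\sqrt k\int_{1/n}^{3\Lambda k/n}\sum_{\dim F=k}\int_{C_F}\int_{\partial F}\lambda^k\varphi(f+\lambda u-\mu)\,1_{(16)}\,du\,df\,\frac{d\lambda}\lambda.$$

For $0\le a\le1/k$, move $u$ inward to $u'=u-a(u-u_F)$. For $k\ge2$, the map $(u,a)\mapsto u'$ is one-to-one into $F$, with Jacobian

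$$(1-a)^{k-1}\langle u-u_F,\mathsf n(u)\rangle\ge\kappa_k/e.$$

The move changes $y$, $\varepsilon$ and $r_\lambda$ by the same vector, of norm at most $C\lambda/\sqrt k\le C/\sqrt n$. Under (16), it therefore changes $\varphi$ by a bounded factor and $\langle\varepsilon,r_\lambda\rangle$ by a bounded amount. For $k$ above a constant, the new point $f+\lambda u'$ lies in the event in (9), and its volume element is $\lambda^k\,du'\,df$. Averaging over $a$, we obtain

$$\pi_k\le Ck^{3/2}\kappa_k^{-1}\log(3\Lambda k)\,e^{-\eta^2k/10}.$$

This bound is summable in $k$ and free of $n$. By (14), $\sup_{\lambda\le1/n}N(\lambda)=O_P(1)$. Together with the first inequality in (16), these facts give

$$\{N(\tilde\lambda)+n\tilde\lambda\}\,1\{\tilde\lambda\le\Lambda\}=O_P(1).\tag{17}$$

*Conclusion.* If $k_n\to\infty$, then (17) gives $P(\tilde\lambda\le\Lambda)\to0$, and (13) proves (d).

Now take $k_n=1$. Fix $\delta$, then $\Lambda\ge1$, and then a large $T$. By (17), outside an event of limiting probability at most $\delta$, either $\hat\lambda=\lambda^T$ or $\hat\lambda>\Lambda$. In the first case $V(\lambda^T)^{1/2}\le1+\delta$, by (12). In the second, $V(\lambda^T)^{1/2}\ge1-2\delta$, by (13). So the events $E_n$, $\{\hat\lambda\le\Lambda\}$, $\{\hat\lambda=\lambda^T\}$ and $\{V(\lambda^T)<1\}$ agree outside an event of limiting probability at most

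$$\delta+P\big((1-2\delta)\rho\le U_T\le(1+\delta)\rho\big).$$

By Lemma 3, this tends to zero as $T\to\infty$ and then $\delta\to0$. On $\{U<1\}$, the minimizer defining $U_T$ is $t^*$ for all large $T$. This proves (a) and the limit law in (b). On $E_n$ we have $\|r_{\hat\lambda}\|=O_P(n^{-1/2})$, which gives the loss in (b). Since $\Lambda$ can be arbitrarily large, (13) gives (c). □

## 4. The probability for the lasso

Let $\mu=X\beta$, where $\beta$ is not random and the entries of the $n\times p$ matrix $X$ are independent $N(0,1)$ variables, independent of $\varepsilon$. Write $X_j$ for the columns. Almost surely they are in general position. Then the lasso coefficient vector $\hat\beta_\lambda$ is unique for every $\lambda$ (Tibshirani, 2013), the polytope $K$ is simple, and $N(\lambda)=n-\|\hat\beta_\lambda\|_0$.

Put $\tau=\sqrt{2\log(p/n)}$. Throughout this section we assume

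$$\frac pn\to\gamma\in(1,\infty],\qquad\log p=o(n),\qquad\sum_j\min\Big(1,\frac{\sqrt n|\beta_j|}{\sigma\tau}\Big)=o\Big(\frac n{\tau^2}\Big).\tag{18}$$

The last condition holds if $\|\beta\|_0\log(p/n)=o(n)$, whatever the size of the coefficients. It also holds if $\|\beta\|_1=o(\sigma\sqrt n/\tau)$. We compute $\theta_n$ conditionally on $X$.

**Lemma 4.** *If $\gamma=\infty$, then $\theta_n\to1$ in probability. If $\gamma<\infty$, then $1/\theta_n=O_P(1)$. In both cases there is a constant $C_0$ such that, with high probability, $R\le C_0$ and*

$$\|\hat\beta_\lambda-\beta\|_1\le C_0\sqrt n\quad\text{whenever }\|r_\lambda\|\le\sqrt n.$$

**Proof.** The smallest singular value $s_-$ of $X$ is at least $\sqrt p-\sqrt n-O_P(1)$. So $R\le\sqrt p/s_-\le C$ with high probability.

Every vertex of $K$ solves $\langle X_j,u\rangle=\pm1$ for some $n$ columns. For a given choice of columns and signs, the solution is independent of the other columns. With $Z$ standard normal, a union bound gives

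$$P(R\ge1/t)\le(2ep/n)^n\exp\{-(p-n)P(|Z|>t)\}.$$

If $\gamma=\infty$ and $t=(1-\delta)\tau$, this tends to zero. So in that case $\tau R\le1+o_P(1)$.

Let $\zeta=X^T\varepsilon/\|\varepsilon\|$. Let $X_\perp$ consist of the other $n-1$ rows of $X$ in an orthonormal basis containing $\varepsilon/\|\varepsilon\|$. Both are standard Gaussian. The Gaussian form of the theorem of Garnaev and Gluskin (1984) states that, with high probability,

$$\|h\|\le C\tau n^{-1/2}\|h\|_1\quad\text{for all }h\in\ker X_\perp;\tag{19}$$

see Foucart and Rauhut (2013, Chs. 9 and 10). Let $Q=\{j:|\beta_j|>\tau/\sqrt n\}$. By (18), $|Q|=o(n/\tau^2)$ and $\|\beta_{Q^c}\|_1=o(\sqrt n/\tau)$. Hence, uniformly over $h\in\ker X_\perp$,

$$\begin{aligned}\|\beta+h\|_1-\|\beta\|_1&\ge\|h\|_1-2|Q|^{1/2}\|h\|-2\|\beta_{Q^c}\|_1\\&\ge(1-o(1))\|h\|_1-o(\sqrt n/\tau).\end{aligned}\tag{20}$$

If $X(\beta+h)=y$, then $h\in\ker X_\perp$ and $\langle\zeta,h\rangle=\|\varepsilon\|$. We have $E\sum_j(|\zeta_j|-\tau)_+^2\le2n/\tau^3$, so (19) gives

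$$\|\varepsilon\|\le\tau\|h\|_1+\Big\{\sum_j(|\zeta_j|-\tau)_+^2\Big\}^{1/2}\|h\|\le\{\tau+O_P(\tau^{-1/2})\}\|h\|_1.$$

By (20) and $J(\mu)\le\|\beta\|_1$, the variable $W$ in the proof of Theorem 1 satisfies

$$\tau RW\ge\frac{1-o_P(1)}{1+O_P(\tau^{-3/2})}-o(1).$$

Since $W=\theta_n+O_P(n^{-1/2})$ and $\theta_n\le1$, the assertions about $\theta_n$ follow.

Finally, let $h=\hat\beta_\lambda-\beta$, where $\|r_\lambda\|\le\sqrt n$ and $\|\varepsilon\|\le2\sqrt n$. Choose $h_1$ with $Xh_1=Xh$ and $\|h_1\|_1=J(Xh)\le3R\sqrt n$, and put $h_0=h-h_1$. Then $\|\hat\beta_\lambda\|_1=J(\hat\mu_\lambda)\le\|\beta\|_1+\|h_1\|_1$, so

$$\|\beta+h_0\|_1-\|\beta\|_1\le2\|h_1\|_1.$$

As $h_0\in\ker X_\perp$, (20) gives $\|h_0\|_1\le C\sqrt n$. □

**Lemma 5.** *For each $0<x<1$ there is a constant $C_x$ such that*

$$P\big(V(\hat\lambda)\le x^2,\ N(\hat\lambda)\ge C_x\log p\big)\to0.$$

**Proof.** Put $k=C_x\log p$, which is less than $n$ for large $n$, and let

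$$B_\lambda=\{N(\lambda)\ge k,\ V(\lambda)\le x^2,\ \|u_\lambda\|\le C_0\}.$$

On $B_\lambda$ we have $\|r_\lambda\|^2\le N(\lambda)$. If also $\|\varepsilon\|^2\le n/x$, then $\langle\varepsilon,r_\lambda\rangle\le\sqrt x\,N(\lambda)$. By (9) and the chi-square tail bound, $P(B_\lambda)\le Ce^{-ck}$, with $c$ and $C$ depending only on $x$.

Also $ER^2\le pE\operatorname{tr}(XX^T)^{-1}=pn/(p-n-1)$. So (7) gives $P(B_\lambda)\le EN(\lambda)\le C\lambda n$. Taking the geometric mean of the two bounds, we get

$$\int_0^{2n}P(B_\lambda)\,\frac{d\lambda}\lambda\le Cne^{-ck/2}.\tag{21}$$

To pass to $\hat\lambda$, we vary the length of one column. Write $X_j=S_j\omega_j$ with $S_j=\|X_j\|$. Let $\mathcal G_j$ be the $\sigma$-field generated by $y$, $\omega_j$ and the other columns. Given $\mathcal G_j$, the length $S_j$ has density

$$\psi_j(s)\propto s^{n-1}\exp\{-s^2/2-\|y-X_{-j}\beta_{-j}-s\beta_j\omega_j\|^2/2\}.$$

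Let $\Psi_j$ be its distribution function. The variable $\Psi_j(S_j)$ is uniform, and $\log p=o(n)$. So with high probability

$$1\le S_j\le2\sqrt n\quad\text{and}\quad\Psi_j(S_j)\ge p^{-2}\quad\text{for all }j.\tag{22}$$

Suppose that $|\beta_j|\le C_0\sqrt n$. Then $(\log\psi_j)''\ge-A^2$ on $[1/2,\infty)$, where $2\le A\le C\sqrt n$. For $s\ge1$ and $0\le a\le1/A$, this gives $\psi_j(s+a)+\psi_j(s-a)\ge2e^{-1/2}\psi_j(s)$. Integrating over $a$ shows that $\psi_j\le A$ on $[1,\infty)$.

Now run the lasso on the same $y$ without column $j$, and let $u_\lambda^j$ be its scaled residual. Let $I_j$ be the set of $\lambda\le2n$ at which this fit meets the three conditions defining $B_\lambda$. Put $G_j(\lambda)=1/|\langle\omega_j,u_\lambda^j\rangle|$. These objects are $\mathcal G_j$-measurable. The full and reduced solutions coincide exactly when $S_j\le G_j(\lambda)$. Hence

$$E\big[1\{\lambda\in I_j\}\Psi_j(G_j(\lambda))\big]\le P(B_\lambda).\tag{23}$$

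Let $I_j'$ be the part of $I_j$ where $1\le G_j\le2\sqrt n$ and $\Psi_j(G_j)\ge p^{-2}$. By (4), $\|du_\lambda^j/d\lambda\|\le\|u_\lambda^j\|/\lambda$ except at finitely many points. So $|G_j'|\le4C_0n/\lambda$ almost everywhere on $I_j'$. For $|\beta_j|\le C_0\sqrt n$, it follows that

$$P\big(S_j\in G_j(I_j')\mid\mathcal G_j\big)\le\int_{I_j'}\psi_j(G_j)|G_j'|\,d\lambda\le Cn^{3/2}p^2\int_{I_j}\Psi_j(G_j)\,\frac{d\lambda}\lambda.\tag{24}$$

Suppose that the event in the lemma occurs, together with (22) and the high probability event of Lemma 4. By Lemma 2, there is a $j$ with $\hat\beta_{\hat\lambda,j}=0$ and $|\langle X_j,u_{\hat\lambda}\rangle|=1$. Since $\|r_{\hat\lambda}\|\le\sqrt n$, Lemma 4 gives $|\beta_j|\le C_0\sqrt n$. Also $\hat\lambda=|\langle X_j,r_{\hat\lambda}\rangle|\le2n$. Thus $S_j=G_j(\hat\lambda)$ with $\hat\lambda\in I_j'$.

Sum (24) over these $j$, and use (23) and (21). The probability in the lemma is at most $o(1)+Cn^{5/2}p^3e^{-ck/2}$. This tends to zero for $C_x=12/c$. □

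**Theorem 3.** *Let the design be standard Gaussian, and assume (18).*

*(a) If $p/n\to\infty$, then*

$$\|\hat\beta_{\hat\lambda}\|_0=n-O_P(\log p).$$

*Moreover $L(\hat\lambda)/\sigma^2\to1$ in probability, although $\inf_\lambda L(\lambda)/\sigma^2\to0$ in probability.*

*(b) If $\gamma<\infty$, there is a constant $C$ such that $\liminf P(\|\hat\beta_{\hat\lambda}\|_0\ge n-C\log p)>0$.*

**Proof.** (a) By Lemma 4, there is a sequence $\delta_n\to0$ such that $\theta_n\ge1-\delta_n$ with high probability. Theorem 1(b) holds along every sequence of designs with this property, and hence uniformly over them. So for each $\delta>0$ there is an $x<1$ with $\liminf P(V(\hat\lambda)\le x^2)\ge1-\delta$, and $\inf_\lambda L(\lambda)\to0$ in probability. Lemma 5 now gives

$$\limsup P(N(\hat\lambda)\ge C_x\log p)\le\delta.$$

Finally, $\|r_{\hat\lambda}\|^2=V(\hat\lambda)N(\hat\lambda)^2/n=o_P(n)$, so $L(\hat\lambda)\to1$ in probability.

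(b) By Lemma 4 and Theorem 1(a), $\liminf P(V(\hat\lambda)\le1/4)>0$. Apply Lemma 5 with $x=1/2$. □

## 5. Numerical values

Table 1 lists the values given by (10) and Theorem 2. They do not depend on the signal or the noise level. In every case listed, GCV nearly interpolates more often than not in large samples.

*Table 1. The limiting probability α of near interpolation, to three decimals*

| Smoother | α |
|---|---|
| Soft thresholding, $m=0$ | $\sqrt{2/\pi}\approx0.798$ |
| Piecewise constant, $m=1$ | $\sqrt{3/(2\pi)}\approx0.691$ |
| Piecewise linear, $m=2$ | at least $0.620$ |
| Piecewise quadratic, $m=3$ | at least $0.574$ |
| Piecewise cubic, $m=4$ | at least $0.541$ |
| Lattice total variation, $d=2$ | at least $0.797$ |
| Lattice total variation, $d=3$ | at least $0.846$ |

A calculation with expected values does not reveal this failure. If $N(t/w)$ in (15) is replaced by its limiting mean $t$, the criterion near zero becomes $\sigma^2/\rho^2$. That is safely above the value $\sigma^2$ attained by a good fit. The failure comes from the Poisson fluctuations of the denominator, which do not shrink as $n$ grows.

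The diagnostic of Wahba and Wang still works in the setting of Theorem 2. The variance estimate $\|r_{\hat\lambda}\|^2/N(\hat\lambda)=V(\hat\lambda)N(\hat\lambda)/n$ is $O_P(\sigma^2/n)$ on $E_n$ and is consistent off $E_n$.

Theorem 2 establishes consistency off $E_n$, and does not establish asymptotic efficiency there. The loss throughout is measured at the design points. At new design points, the minimum $\ell_1$ norm interpolant can be consistent at a logarithmic rate (Wang et al., 2022). Lemma 3 suggests that, for $x<1$, the bound in Theorem 1(a) might be improved to $x\theta_n-o(1)$ for every polytope. We leave this open.

## References

Arratia, R., L. Goldstein and L. Gordon (1989), Two moments suffice for Poisson approximations: the Chen–Stein method, *Ann. Probab.* **17**, 9–25.

Bellec, P.C. and C.-H. Zhang (2021), Second-order Stein: SURE for SURE and other applications in high-dimensional inference, *Ann. Statist.* **49**, 1864–1903.

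Daniels, H.E. (1945), The statistical theory of the strength of bundles of threads. I, *Proc. Roy. Soc. London Ser. A* **183**, 405–435.

Foucart, S. and H. Rauhut (2013), *A Mathematical Introduction to Compressive Sensing* (Birkhäuser, New York).

Garnaev, A.Yu. and E.D. Gluskin (1984), On widths of the Euclidean ball, *Soviet Math. Dokl.* **30**, 200–204.

Homrighausen, D. and D.J. McDonald (2018), A study on tuning parameter selection for the high-dimensional lasso, *J. Statist. Comput. Simulation* **88**, 2865–2892.

Jansen, M. (2015), Generalized cross validation in variable selection with and without shrinkage, *J. Statist. Plann. Inference* **159**, 90–104.

Jansen, M., M. Malfait and A. Bultheel (1997), Generalized cross validation for wavelet thresholding, *Signal Process.* **56**, 33–44.

Li, K.-C. (1986), Asymptotic optimality of $C_L$ and generalized cross-validation in ridge regression with application to spline smoothing, *Ann. Statist.* **14**, 1101–1112.

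Mammen, E. and S. van de Geer (1997), Locally adaptive regression splines, *Ann. Statist.* **25**, 387–413.

Miolane, L. and A. Montanari (2021), The distribution of the Lasso: uniform control over sparse balls and adaptive parameter tuning, *Ann. Statist.* **49**, 2313–2335.

Patil, P., Y. Wei, A. Rinaldo and R.J. Tibshirani (2021), Uniform consistency of cross-validation estimators for high-dimensional ridge regression, *Proc. AISTATS*, PMLR **130**.

Pyke, R. (1959), The supremum and infimum of the Poisson process, *Ann. Math. Statist.* **30**, 568–576.

Tibshirani, R.J. (2013), The lasso problem and uniqueness, *Electron. J. Statist.* **7**, 1456–1490.

Tibshirani, R.J. (2014), Adaptive piecewise polynomial estimation via trend filtering, *Ann. Statist.* **42**, 285–323.

Tibshirani, R.J. and J. Taylor (2012), Degrees of freedom in lasso problems, *Ann. Statist.* **40**, 1198–1232.

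Vaaler, J.D. (1979), A geometric inequality with applications to linear forms, *Pacific J. Math.* **83**, 543–553.

Wahba, G. and Y. Wang (1995), Behavior near zero of the distribution of GCV smoothing parameter estimates, *Statist. Probab. Lett.* **25**, 105–111.

Wang, G., K. Donhauser and F. Yang (2022), Tight bounds for minimum $\ell_1$-norm interpolation of noisy data, *Proc. AISTATS*, PMLR **151**.
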